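# Recovering Every Cluster and Every Data Point of a Union of Subspaces from Quantized and Corrupted Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $m\times n$ matrix whose columns lie in $p$ subspaces of dimension $d$ is observed through noisy quantized entries, $s$ of which are corrupted. Wang, Wang and Xiong bounded the average error of a constrained maximum likelihood estimator under an assumption on its output. We construct an estimator that needs no such assumption, does not know $p$, $d$ or $s$, and satisfies an error bound on all submatrices simultaneously. Each cluster is recovered at its own minimax rate, even if all other columns are unstructured or entirely corrupted. For clusters of at least $m$ columns, the optimal mean squared error is shown to be of order $\min\{1,(d+\log p)/m+s/(mn)\}$. The results extend to missing entries. We also bound the error of each single column, without subspace separation or singular value conditions. The estimator is not computationally efficient.**

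***Index Terms*—quantization, union of subspaces, matrix recovery, minimax rate, oracle inequality.**

## I. Introduction

Sensor readings, ratings and low-resolution images often reach the analyst as a few bits per entry, and some entries are grossly wrong. A low-rank matrix can still be estimated accurately from such data [2], [9], [12]. Data from several sources are better described by the union-of-subspaces (UoS) model [10], in which each column of an $m\times n$ matrix lies in one of $p$ subspaces of dimension $d$. Such a matrix may have full rank.

Wang, Wang and Xiong [22] introduced quantized recovery under this model. They suppose that every entry is observed, that each subspace holds between $m$ and $O(n/p)$ columns, and that there are $s$ bounded corruptions. Their Theorem 1 bounds the mean squared error of a constrained maximum likelihood estimator by $O(d/m+s/(mn))$. It requires their Assumption 1: the columns of the *estimate* must themselves form $p$ groups of dimension at most $d$, with sizes in the same range.

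This leaves open what can be achieved unconditionally. Moreover, a bound on the average allows a whole cluster to be lost, and it charges the corruptions of one cluster to all the others. This paper addresses both points with a single estimator.

1. **Every submatrix.** The error on a submatrix is controlled by its own size, rank and corruptions, and by the entropy of its location (Theorem 1). Nothing is assumed about the structure of the rest of the matrix.
2. **The optimal rate.** Summing over clusters gives an unconditional counterpart of [22, Theorem 1] that allows missing entries, arbitrary cluster sizes and unbounded corruptions. A lower bound matches it up to a constant (Theorem 2). The rate contains a term $(\log p)/m$, absent from [22], that no estimator can avoid.
3. **Every column.** When the points are drawn at random within their subspaces, the worst column is within a factor $\log n$ of the average rate. A second bound covers deterministic points (Theorem 3).

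Section II gives the model and reviews earlier work. Section III presents the estimator, the main theorem and the lower bound. Section IV treats individual columns, and Section V concludes. The supporting lemmas are proved in the Appendix.

## II. Problem Formulation and Related Work

### A. Mathematical model

Let $L^*\in[-\alpha,\alpha]^{m\times n}$, and write $\nu=(i,j)$ for a position. Given $K\ge2$ and boundaries $-\infty=\omega_0<\dots<\omega_K=\infty$, let $\mathcal Q(x)=l$ when $\omega_{l-1}<x\le\omega_l$. The measurements are

$$Y_\nu=\mathcal Q(L^*_\nu+E^*_\nu+N_\nu).\tag{1}$$

The $N_\nu$ are i.i.d. with known distribution function $\Phi$. An uncorrupted value $x$ therefore receives label $l$ with probability $f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x)$. We see $Y_\nu$ only when $\chi_\nu=1$, where $\chi_\nu$ is Bernoulli with known mean $\rho\in(0,1]$. All the variables $E^*_\nu,N_\nu,\chi_\nu$ are independent, and the corruptions may have any magnitude. The setting of [22] has $\rho=1$ and a fixed bounded $E^*$.

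For a set $G$ of positions, put $\|M\|_G^2=\sum_{\nu\in G}M_\nu^2$ and

$$s(G)=\sum_{\nu\in G}P(E^*_\nu\ne0)^2.\tag{2}$$

For fixed $E^*$, this is the number of corruptions in $G$. We write $s=s([m]\times[n])$. The $j$th column of $M$ is $M_j$, and $M_J$ consists of the columns indexed by $J$.

We work with the rescaled labels $Z_\nu=(Y_\nu-1)/(K-1)\in[0,1]$. For an uncorrupted value $x$ their mean is

$$g(x)=\frac1{K-1}\sum_{l=1}^{K-1}\bigl(1-\Phi(\omega_l-x)\bigr).\tag{3}$$

The upper bounds need only one condition on the quantizer: for some $0<a\le b$,

$$a(x-x')\le g(x)-g(x')\le b(x-x'),\qquad -\alpha\le x'\le x\le\alpha.\tag{4}$$

This holds for the probit and logistic models. It also follows from the conditions of [22], which are $|\dot f_l|/f_l\le L_\alpha$ and $\dot f_l^2/f_l^2-\ddot f_l/f_l\ge\gamma_\alpha>0$. Indeed, these give $\dot g\le L_\alpha$ and $\gamma_\alpha\le\sum_l\dot f_l^2/f_l\le L_\alpha\sum_l|\dot f_l|\le2(K-1)L_\alpha\dot g$.

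Throughout, $C$ denotes a constant that depends only on $a$ and $b$. Note that (4) forces $\alpha\le1/(2a)$.

Let $\mu_\nu=\mathbb EZ_\nu$ and $R_G(M)=\sum_{\nu\in G}(g(M_\nu)-\mu_\nu)^2$. Since $|\mu_\nu-g(L^*_\nu)|\le P(E^*_\nu\neq0)$, every $M\in[-\alpha,\alpha]^G$ satisfies

$$R_G(M)\le2b^2\|M-L^*\|_G^2+2s(G),\qquad a^2\|M-L^*\|_G^2\le2R_G(M)+2s(G).\tag{5}$$

The question we study is the following.

(P) *Can one estimator recover each low-dimensional group of columns at the optimal rate, without knowing the groups and regardless of the other columns?*

### B. Applications of the problem

In the imaging and power system applications of [22], a cluster is one subject or one event, and a column is one image or one sensor record. Problem (P) asks that a rare event be recovered accurately, and that failed sensors in one region not spoil the recovery in another.

### C. Related work

The sequel [23] to [22] adds missing entries and compares the recovery error with a fundamental limit. UoS matrices are also special cases of sparse factor models. For these, [20] gives upper bounds with logarithmic factors, including for one-bit data, and [19] gives lower bounds.

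For unquantized data, the dictionary bound of [16], applied with $pd$ atoms, gives total squared error $O(\rho^{-1}(nd\log(ep)+pdm)\log(m+n))$. The same paper identifies the cost $n\log p$ of unknown labels in mixture models. The corruption term $s/(mn)$ is familiar from robust matrix completion [15]. All these results bound the total error.

Group-wise low-rank structure is exploited in [13] when the groups are given. A small fraction of arbitrary columns is allowed in [8], and list-decodable learning [6] seeks a structured minority among arbitrary points. Row-wise bounds such as [4] assume low rank and conditions on the singular values.

Our method builds on known tools. The weight update is a form of the specialists algorithm of Freund, Schapire, Singer and Warmuth [11]. Its use for simultaneous local risk bounds is due to Chatterjee and Goswami [7], following [1], for piecewise regular signals on a lattice. That is the closest work in technique. Estimation over a separated net goes back to Le Cam [17] and Birgé [3]. We fit such estimates on one half of the entries and aggregate them on the other, which avoids any logarithmic loss. Section IV combines the self-expression idea of [10] with the column selection theorem of [14].

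## III. Quantized Matrix Recovery on Every Submatrix

### A. The estimator

An *expert* $\theta$ consists of a set of positions $G_\theta$, values $M_\theta\in[-\alpha,\alpha]^{G_\theta}$ and a weight $\pi_\theta>0$. A *rule* maps a data set and its sampling rate to a finite list of experts of total weight at most one. It may use its own randomness.

**Algorithm 1** (aggregation of a rule)

1. Assign each position independently and uniformly to $H_1$ or $H_2$. Perform Steps 2–4 for $h=1$ and for $h=2$.
2. Run the rule on the observations outside $H_h$, with sampling rate $\rho/2$. Set $w_\theta=\pi_\theta$.
3. Visit the positions $\nu\in H_h$ in lexicographic order. At $\nu$, compute
$$u_\nu=\frac{\sum_{\theta:\nu\in G_\theta}w_\theta\, g(M_{\theta,\nu})}{\sum_{\theta:\nu\in G_\theta}w_\theta},$$
and output $\hat L_\nu=g^{-1}(u_\nu)\in[-\alpha,\alpha]$.
4. Before moving on, if $\nu$ is observed, multiply each $w_\theta$ with $\nu\in G_\theta$ by
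$$\exp\bigl\{\tfrac12(Z_\nu-u_\nu)^2-\tfrac12(Z_\nu-g(M_{\theta,\nu}))^2\bigr\}.$$

We use one *block expert* for each nonempty $I\subseteq[m]$, nonempty $J\subseteq[n]$ and $k\in[m]$. Let $\mathcal M_k(I,J)$ be the set of matrices in $[-\alpha,\alpha]^{I\times J}$ of rank at most $k$. For data with sampling rate $\rho'$, fix a maximal subset $\mathcal N\subseteq\mathcal M_k(I,J)$ whose pairwise Frobenius distances are at least $\sqrt{k(|I|+|J|)/\rho'}$.

The expert has domain $I\times J$. Its values are an $M\in\mathcal N$ that minimizes $\sum(Z_\nu-g(M_\nu))^2$, summed over the available positions in $I\times J$. Its weight is

$$\pi_{I,J,k}=2^{-1-|I|-|J|-k}\binom m{|I|}^{-1}\binom n{|J|}^{-1}.\tag{6}$$

These weights sum to at most $1/2$. The remaining weight is used in Section IV. Define

$$D_k(I,J)=k(|I|+|J|)+|I|\log\frac m{|I|}+|J|\log\frac n{|J|}.\tag{7}$$

The inequality $\binom nx\le(en/x)^x$ gives $\log(1/\pi_{I,J,k})\le3D_k(I,J)$.

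### B. The recovery guarantee

**Theorem 1.** *Assume (4), and let $\hat L$ be the output of Algorithm 1 for any rule that contains the block experts. For every $L^*\in[-\alpha,\alpha]^{m\times n}$ and $t\ge0$, the following holds with probability at least $1-e^{-t}$. Simultaneously for all $I$, $J$, $k$ and all $M\in\mathcal M_k(I,J)$,*

$$\|\hat L-L^*\|_{I\times J}^2\le C\Bigl(\|M-L^*\|_{I\times J}^2+s(I\times J)+\frac{D_k(I,J)+t}{\rho}\Bigr).\tag{8}$$

*Proof:* Write $G=I\times J$ and $D_k=D_k(I,J)$. Let $\tilde M_h$ be the values of the expert $(I,J,k)$ in round $h$.

The observations outside $H_h$ follow the model of Section II with rate $\rho/2$. Apply Lemma 3 with $t+\log(1/\pi_{I,J,k})$ in place of $t$, and take a union bound over $I,J,k,h$. Except with probability $e^{-t}$, all these indices and all $M\in\mathcal M_k(I,J)$ satisfy

$$R_G(\tilde M_h)\le C\bigl(R_G(M)+(D_k+t)/\rho\bigr).$$

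By Lemma 2, except with probability $2e^{-t}$, all these indices also satisfy

$$R_{G\cap H_h}(\hat L)\le6R_G(\tilde M_h)+5(6D_k+t)/\rho.$$

Add over $h=1,2$, and apply (5) to $M$ and to $\hat L$. This proves (8) with failure probability $3e^{-t}$. Since $D_k\ge2$, replacing $t$ by $t+\log3$ only changes $C$. ∎

**Corollary 1.** *Let $J_1,\dots,J_p$ partition the columns. Put $n_i=|J_i|$ and $s_i=s([m]\times J_i)$, and suppose $\operatorname{rank}L^*_{J_i}\le d_i$ with $d_i\in[m]$. With probability at least $1-e^{-m}$, for every $i$,*

$$\frac{\|\hat L_{J_i}-L^*_{J_i}\|_F^2}{mn_i}\le C\Bigl(\frac{d_i+\log(n/n_i)}{\rho m}+\frac{d_i}{\rho n_i}+\frac{s_i}{mn_i}\Bigr).\tag{9}$$

*If all $d_i\le d$ and $\operatorname{rank}L^*\le r$ with $r\in[m]$, then with probability at least $1-e^{-n/p}$,*

$$\frac{\|\hat L-L^*\|_F^2}{mn}\le C\psi,\qquad\psi=\min\Bigl\{1,\ \frac{\min(r,d+\log p)}{\rho m}+\frac{pd}{\rho n}+\frac s{mn}\Bigr\}.\tag{10}$$

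*Proof:* For (9), take $I=[m]$, $J=J_i$, $k=d_i$, $M=L^*_{J_i}$ and $t=m$ in (8).

For (10), take $t=n/p$ and sum over $i$. Since $\sum_in_i\log(n/n_i)\le n\log p$, the terms $D_k+t$ add up to at most $pdm+2dn+n\log p$. Alternatively, apply (8) to the whole matrix with $k=\min(r,pd)$, for which $D_k+t\le pdm+2rn$. Finally, the mean squared error never exceeds $4\alpha^2$. ∎

We compare these bounds with [22, Theorem 1] in four respects.

**(1) No assumption on the output.** For $\rho=1$ and $n_i\ge m$, the bound (10) is $O((d+\log p)/m+s/(mn))$. When $\log p=O(d)$ this is the order stated in [22], now without Assumption 1 and without knowledge of $d$, $r$ or $s$. For larger $p$, Theorem 2 shows that the extra term is necessary. If $p$ and $d$ are known, replacing $\hat L$ by a nearest UoS matrix at most doubles the Frobenius error.

**(2) Corruptions stay local.** The right side of (9) does not involve the dimensions or corruptions of the other clusters. One clean cluster among $p$ equal ones keeps its rate even when all the remaining entries, a fraction $1-1/p$ of the matrix, are corrupted. By the freedom in $I$, rows that have failed within a cluster can also be left out of the bound.

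**(3) More corruptions are tolerated at random positions.** If each entry is corrupted independently with probability at most $\varepsilon$, then $s/(mn)\le\varepsilon^2$ by (2). The rate is therefore unchanged up to order $\sqrt{m(d+\log p)}$ corruptions per column. The bound of [22] keeps its order only up to $O(d)$ per column.

**(4) The estimator has to be changed.** The program of [22] minimizes the negative log-likelihood $F$ over bounded matrices of rank at most $r$ in which each column is a combination of at most $d$ others. Take $K=2$, $\omega_1=0$, probit or logistic noise, $\rho=1$, $s=0$, $r=m$ and $n$ even.

Pair the columns. In each pair, the observed signs either agree in at least half of the rows or disagree in at least half. On those rows put $\alpha$ times the observed signs, and elsewhere put zero. Each column is then plus or minus its partner, so the matrix is feasible. Its objective is at most $F(0)-\frac{mn}2\log(2\Phi(\alpha))$.

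Since $|F(L)-F(0)|\le L_\alpha\sqrt{mn}\|L\|_F$, every global minimizer $L$ has $\|L\|_F/\sqrt{mn}\ge c_*$, where $c_*=\log(2\Phi(\alpha))/(2L_\alpha)$. Its root mean squared error is thus at least $c_*/2$ for every full-rank UoS matrix with $\|L^*\|_\infty\le c_*/2$. Assumption 1 cannot simply be dropped for that program.

### C. A matching lower bound

**Theorem 2.** *Assume (4), and suppose $f_l\ge\beta>0$ on $[-\alpha,\alpha]$ for all $l$. Let $n=pn_0$, $1\le d\le r\le m$ and $s\in\{0,\dots,mn\}$. Suppose either that $n_0\ge m$, or that $n_0\ge d$ and $r=m$. For every estimator $\check L$ there exist*

- *a matrix $L^*\in[-\alpha,\alpha]^{m\times n}$ of rank at most $r$, made of $p$ clusters of $n_0$ columns, each of rank at most $d$, and*
- *a fixed $E^*$ with at most $s$ nonzero entries and $\|E^*\|_\infty\le\alpha$,*

*such that $\|\check L-L^*\|_F^2\ge c_0\,mn\,\psi$ with probability at least $1/7$. The constant $c_0>0$ depends only on $\alpha,b,\beta,K$.*

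*Proof:* It suffices to obtain each summand of $\psi$, truncated at one, separately. By (3) and (4), $\sum_l|f_l(x)-f_l(x')|\le2(K-1)b|x-x'|$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(f(x)\,\|\,f(x'))\le\lambda(x-x')^2,\qquad\lambda=4(K-1)^2b^2/\beta.\tag{11}$$

We use Assouad's argument with $E^*=0$. Consider $q$ disjoint *tiles* of $z$ positions each, with $qz\ge mn/6$. Let $L^*$ be zero outside the tiles. On each tile let it be constantly $0$ or constantly $\delta$, by independent fair choices, where $\delta^2=\min\{\alpha^2,1/(2\lambda\rho z)\}$.

By (11) and Pinsker's inequality, changing one tile moves the law of the data by at most $1/2$ in total variation. Decode each tile as the constant nearer to $\check L$ on that tile. Each decoding is wrong with probability at least $1/4$. Hence at least $q/8$ tiles are wrong with probability at least $1/7$. A wrong tile contributes squared error at least $z\delta^2/4$. So for some choice of $L^*$, with probability at least $1/7$,

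$$\frac{\|\check L-L^*\|_F^2}{mn}\ge\frac1{192}\min\Bigl\{\alpha^2,\frac1{2\lambda\rho z}\Bigr\}.\tag{12}$$

We now choose tiles for which all these matrices are admissible.

*The term $d/(\rho m)$.* Take $d$ disjoint bands of $\lfloor m/d\rfloor$ rows. The tiles are the intersections of a band with a column. All the matrices have rank at most $d$.

*The term $\min(r,\log p)/(\rho m)$.* For $p<4$ the previous term suffices. Otherwise take $k=\min(r,\lfloor\log_2p\rfloor-1)$ bands of $\lfloor m/k\rfloor$ rows, and place tiles only in the first $\lfloor p/2\rfloor n_0$ columns. The rank is at most $k\le r$, and these columns take at most $2^k\le p/2$ distinct values.

Split them into groups of at most $n_0$ identical columns. At most $\lfloor p/2\rfloor+2^k\le p$ groups are needed. The remaining columns are zero, and they complete the groups to $p$ clusters of size $n_0$ and rank at most one.

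*The term $pd/(\rho n)=d/(\rho n_0)$.* For $n_0\ge m$ the first term suffices. Otherwise $r=m$. In each cluster take $d$ disjoint groups of $\lfloor n_0/d\rfloor$ columns. The tiles are the intersections of a group with a row. Each cluster has rank at most $d$.

*The term $s/(mn)$.* This needs no tiles. Take a rectangle $T$ with between $s/2$ and $s$ positions. The pairs $(L^*,E^*)=(0,0)$ and $(\alpha\mathbf 1_T,-\alpha\mathbf 1_T)$ give the same law of the data. Under one of them, the squared error is at least $\alpha^2s/8$ with probability at least $1/2$. ∎

Some cluster always has at least the average error, and $T$ can be placed inside a single cluster. So for equal clusters, every term of (9) is necessary as well.

Now take $\rho=1$, $s=0$, $r=m\le n_0$, and let $\min(m,\log p)/d\to\infty$. By Theorem 2, no estimator attains $O(d/m)$. Requiring distinct subspaces of dimension exactly $d$ does not help, because an arbitrarily small perturbation of $L^*$ achieves this. In this regime, Assumption 1 and the conclusion of [22, Theorem 1] cannot both hold with probability near one for all $L^*$.

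The term $\log p$ is lost in step (d) of the proof of [22, Lemma 2]. There, a spectral bound for a fixed set of columns is applied to a set chosen from the data. See [18] for the same selection effect in $K$-subspace clustering.

## IV. Recovery of Individual Data Points

Applied to a single column, (8) gives only a trivial bound. We therefore add *column experts* to the rule, assuming $n\ge2$.

For each $j$, delete column $j$ from the data given to the rule. Run Algorithm 1 on what remains, with block experts only, and call the result $A^{(j)}$. For each nonempty $S\subseteq[n]\setminus\{j\}$, consider the ball of radius $\alpha\sqrt m$ in the column span of $A^{(j)}_S$. By the volume bound, it has an $\alpha$-net of at most $(3\sqrt m)^{|S|}$ points.

Clip each net point entrywise to $[-\alpha,\alpha]$. Make it an expert with domain $[m]\times\{j\}$ and weight $(2n)^{-1}(6n\sqrt m)^{-|S|}$. These weights sum to at most $1/2$, so Theorem 1 still applies. From now on, $\hat L$ uses both kinds of experts.

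**Theorem 3.** *Assume (4). Fix $t\ge1$, a column $j$, and a nonempty $J\subseteq[n]\setminus\{j\}$ with $\operatorname{rank}L_J^*\le d$, where $d\in[m]$. Put*

$$\Gamma=s([m]\times J)+\frac{D_d([m],J)+t}\rho,\qquad\Lambda=s([m]\times\{j\})+\frac{d\log(mn)+t}\rho.$$

*(a) With probability at least $1-e^{-t}$, for all $c\in\mathbb R^J$,*

$$\|\hat L_j-L_j^*\|_2^2\le C\bigl(\|L_j^*-L_J^*c\|_2^2+\|c\|_2^2\,\Gamma+\Lambda\bigr).\tag{13}$$

*(b) Suppose instead that $L_i^*=U\zeta_i\in[-\alpha,\alpha]^m$ for $i\in J\cup\{j\}$, where $U\in\mathbb R^{m\times d}$ is any fixed matrix. Let the $\zeta_i$ be independent of one another, of the other columns and of $E^*,N,\chi$. Assume $\mathbb E\zeta_i\zeta_i^T=\mathrm{Id}$ and $\mathbb E\exp(\langle v,\zeta_i\rangle^2/\kappa^2)\le2$ for all unit vectors $v$. There is a constant $C_\kappa$, depending only on $a,b,\kappa$, such that if $|J|\ge C_\kappa(d+t)$, then with probability at least $1-e^{-t}$,*

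$$\|\hat L_j-L_j^*\|_2^2\le C_\kappa\bigl(t\,\Gamma/|J|+\Lambda\bigr).\tag{14}$$

*Proof:* We use a bounded number of events, each failing with probability at most $2e^{-t}$. Shifting $t$ by a constant then gives the stated probability.

Fix a round $h$, and let $A=A^{(j)}$ be computed in that round. Apply Theorem 1, conditionally on $L^*$, with $n-1$ columns and rate $\rho/2$. It gives $\|A_J-L_J^*\|_F^2\le C\Gamma$.

Guruswami and Sinop [14] proved the following for $k\ge d$. Every matrix with at least $k$ columns has $k$ columns such that projecting onto their span leaves squared Frobenius error at most $(k+1)/(k+1-d)$ times that of the best rank-$d$ approximation. Apply this to $A_J$ with $k=2d-1$, or take all of $J$ if it is smaller.

This yields a set $S\subseteq J$, chosen as a function of $A$, with $|S|<2d$. Let $P_h^\perp$ project onto the orthogonal complement of the span of $A_S$. Since $L_J^*$ has rank at most $d$,

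$$\|P_h^\perp L_J^*\|_F\le\|P_h^\perp A_J\|_F+\|A_J-L_J^*\|_F\le(1+\sqrt2)\|A_J-L_J^*\|_F\le C\sqrt\Gamma.\tag{15}$$

The projection of $L_j^*$ onto the span of $A_S$ has norm at most $\alpha\sqrt m$, and clipping cannot increase the distance to $L_j^*$. So some column expert lies within $\|P_h^\perp L_j^*\|_2+\alpha$ of $L_j^*$. Its weight satisfies $\log(1/\pi)\le Cd\log(mn)$. Lemma 2 for both rounds, together with (5), gives

$$\|\hat L_j-L_j^*\|_2^2\le C\Bigl(\sum_{h=1}^2\|P_h^\perp L_j^*\|_2^2+\Lambda\Bigr).\tag{16}$$

For (a), combine (15) and (16) with $\|P_h^\perp L_j^*\|_2\le\|L_j^*-L_J^*c\|_2+\|c\|_2\|P_h^\perp L_J^*\|_F$.

For (b), we use [21, Theorem 5.39]. It states that the matrix with independent isotropic sub-Gaussian rows $\zeta_i^T$, $i\in J$, has least singular value at least $\sqrt{|J|}-C'_\kappa(\sqrt d+\sqrt t)$, except with probability $2e^{-t}$. Under our hypothesis this is at least $\sqrt{|J|}/2$. Hence $B=P_h^\perp U$ satisfies $\|B\|_F^2\le C\Gamma/|J|$ by (15).

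The matrix $B$ is independent of $\zeta_j$, because column $j$ was deleted. If $B\neq0$, Jensen's inequality over the rows of $B$ gives

$$\mathbb E\bigl[\exp\bigl(\|B\zeta_j\|_2^2/(\kappa^2\|B\|_F^2)\bigr)\,\big|\,B\bigr]\le2.$$

Thus $\|P_h^\perp L_j^*\|_2^2=\|B\zeta_j\|_2^2\le\kappa^2t\|B\|_F^2$ except with probability $2e^{-t}$. Substituting in (16) proves (14). ∎

To illustrate, take $\rho=1$, clusters of equal size $n/p\ge m\ge2$, and at most $\bar s$ corruptions per column. Let $J$ be the rest of the cluster of $j$, and set $t=2\log n$. Under the hypotheses of (b), a union bound shows that with probability at least $1-1/n$,

$$\max_j\frac{\|\hat L_j-L_j^*\|_2^2}m\le C_\kappa\frac{(d+\log p+\bar s)\log n}m.\tag{17}$$

For deterministic columns with $L_j^*=L_J^*c$ and $\|c\|_2^2=O(d/|J|)$, part (a) bounds the same maximum by $O(d(d+\bar s+\log n)/m)$.

For bounded $d$ and $\bar s$, this last bound is $O((\log n)/m)$, which is optimal when $\log n\le m$ and $f_l\ge\beta$. To see this, apply Fano's inequality and (11) to the $n$ rank-one matrices with one column constantly $\alpha/2+\delta$ and all other entries $\alpha/2$. Take $\delta^2$ to be a small multiple of $(\log n)/m$.

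The bound (13) contains the term $\|c\|_2^2\,dm$. Without quantization and with $c$ known, combining the noisy columns would give error of order $\|c\|_2^2\,m$. The next result shows that quantization makes the extra factor $d$ necessary.

**Proposition 1.** *Let the noise be probit or logistic, with $\rho=1$ and $E^*=0$. Let $J=[d]$, $j=d+1\le n$ and $c=\sqrt{\tau/d}\,\mathbf 1$, where $0<\tau\le1/d$. For every estimator $\check L$ there is an $L^*\in[-\alpha,\alpha]^{m\times n}$ with $L_j^*=L_J^*c$ and*

$$\mathbb E\|\check L_j-L_j^*\|_2^2\ge c_1\|c\|_2^2\,dm,$$

*where $c_1>0$ depends only on $\alpha$, $\Phi$ and the boundaries.*

*Proof:* Each $f_l$ is bounded and real analytic on $\mathbb R$. Therefore the function $x\mapsto x$ is not a linear combination of the $f_l$ on $[-\alpha,\alpha]$. By linear algebra, some finitely supported signed measure on this interval annihilates every $f_l$ but not $x$. Its total mass is zero, since $\sum_lf_l=1$. Normalizing its positive and negative parts gives distributions $\Pi_0,\Pi_1$ that produce the same law of labels and whose means differ by some $\Delta>0$.

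For each row $i$, independently draw a fair bit $\sigma_i$, and then draw $L^*_{i1},\dots,L^*_{id}$ independently from $\Pi_{\sigma_i}$. Set $L_j^*=L_J^*c$, and set all other columns to zero. The entries are bounded by $\alpha$ because $\tau d\le1$.

Let $\phi_i$ be the value of $\check L_{ij}$ when $Y_{ij}$ is replaced by the label $1$. Given $L^*$ and the other data, this label has probability at least $\beta=\min_{|x|\le\alpha}f_1(x)>0$. Hence

$$\mathbb E(\check L_{ij}-L^*_{ij})^2\ge\beta\,\mathbb E(\phi_i-L_{ij}^*)^2.$$

The variable $\phi_i$ is independent of $\sigma_i$, while the two values of $\mathbb E[L^*_{ij}\mid\sigma_i]$ differ by $\sqrt{\tau d}\,\Delta$. By Jensen's inequality, the right side is at least $\beta\tau d\Delta^2/4$. Sum over $i$, and note that the worst-case risk is at least the average risk. ∎

## V. Conclusion and Discussions

Recovery of UoS data from quantized, corrupted and incomplete measurements needs no assumption on the estimator's output. In the regimes of Theorem 2, which include the cluster sizes of [22], the optimal mean squared error is of order $\psi$. One estimator attains this order globally and on every cluster, and it also controls each column.

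The results are statistical. Algorithm 1 uses exponentially many experts, and we claim no efficient implementation. We do not analyze the recovery of labels, which need not be identifiable without separation of the subspaces. As in [22], the corruptions may not depend on the noise. We also do not know whether the logarithm in (17), or the term $d^2$ in the deterministic bound that follows it, is necessary when $d$ grows.

## Appendix

### Lemmas used in the proof of Theorem 1

**Lemma 1.** *Let $Z\in[0,1]$ have mean $\mu$, and let $\chi$ be an independent Bernoulli variable with mean $\rho$. For $u,v\in[0,1]$, put $W=\chi[(Z-v)^2-(Z-u)^2]$. Then*

$$\mathbb Ee^{W/2}\le\exp\Bigl\{\frac\rho5\bigl[6(v-\mu)^2-(u-\mu)^2\bigr]\Bigr\}.$$

*Proof:* Put $x=(u-\mu)^2$ and $y=(v-\mu)^2$, both in $[0,1]$. When $\chi=1$, we have $W/2=(y-x)/2+(u-v)(Z-\mu)$. Hoeffding's lemma and $(u-v)^2\le2x+2y$ give $\mathbb E[e^{W/2}\mid\chi=1]\le e^{3y/4-x/4}$. Moreover,

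$$e^{3y/4-x/4}-1\le(e^{3y/4}-1)+(e^{-x/4}-1)\le(e^{3/4}-1)y-(1-e^{-1/4})x\le\frac{6y-x}5,$$

where the middle step uses convexity. Hence $\mathbb Ee^{W/2}\le1+\rho(6y-x)/5$, which implies the claim. ∎

**Lemma 2.** *Fix a round $h$ of Algorithm 1. With probability at least $1-e^{-t}$, every expert $\theta$ of that round satisfies*

$$R_{G_\theta\cap H_h}(\hat L)\le6R_{G_\theta\cap H_h}(M_\theta)+\frac5\rho\Bigl(2\log\frac1{\pi_\theta}+t\Bigr).$$

*Proof:* Condition on the split, the data outside $H_h$ and the randomness of the rule. The experts are now fixed. The pairs $(\chi_\nu,Z_\nu)$, $\nu\in H_h$, remain independent with their original laws.

For $z\in[0,1]$, the function $v\mapsto e^{-(z-v)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, Step 4 does not increase the total weight. Every weight therefore stays at most one.

Fix $\theta$, and put $G=G_\theta\cap H_h$ and

$$W_\nu=\chi_\nu\bigl[(Z_\nu-g(M_{\theta,\nu}))^2-(Z_\nu-u_\nu)^2\bigr].$$

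The final weight of $\theta$ is $\pi_\theta\exp(-\frac12\sum_{\nu\in G}W_\nu)$, so $\exp(\frac12\sum_{\nu\in G}W_\nu)\ge\pi_\theta$.

Each $u_\nu=g(\hat L_\nu)$ depends only on earlier positions. Applying Lemma 1 conditionally at each position gives

$$\mathbb E\exp\Bigl\{\frac12\sum_{\nu\in G}W_\nu+\frac\rho5\bigl[R_G(\hat L)-6R_G(M_\theta)\bigr]\Bigr\}\le1.$$

Consequently $\mathbb E\exp\{\frac\rho5[R_G(\hat L)-6R_G(M_\theta)]\}\le1/\pi_\theta$. By Markov's inequality, the claim fails for $\theta$ with probability at most $\pi_\theta e^{-t}$. Sum over $\theta$. ∎

**Lemma 3.** *Let $\tilde M$ be the values of the block expert $(I,J,k)$, computed from data with sampling rate $\rho'$. Put $G=I\times J$ and $D=k(|I|+|J|)$. With probability at least $1-e^{-t}$,*

$$R_G(\tilde M)\le24\inf_{M\in\mathcal M_k(I,J)}R_G(M)+C\,\frac{D+t}{\rho'}.$$

*Proof:* Write $R=R_G$ and $\eta^2=D/\rho'$. Let $M^0$ minimize $R$ over $\mathcal N$. By maximality, every $M\in\mathcal M_k(I,J)$ is within $\eta$ of $\mathcal N$. So by (4),

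$$R(M^0)\le2\inf_{M\in\mathcal M_k(I,J)}R(M)+2b^2\eta^2.\tag{18}$$

We first count the points of $\mathcal N$ within $x\eta$ of $M^0$, for an integer $x\ge1$. Their differences from $M^0$ have rank at most $2k$. By [5, Lemma 3.1], the $|I|\times|J|$ matrices of rank at most $2k$ and unit Frobenius norm have an $\epsilon$-net of at most $(9/\epsilon)^{2k(|I|+|J|+1)}$ points.

Take $\epsilon=1/(5x)$, and scale this net by each of the radii $0,\eta/5,2\eta/5,\dots,x\eta$. Every difference lies within $2\eta/5$ of a scaled point. No two differences share such a point, since $\mathcal N$ is $\eta$-separated. The count is therefore at most

$$6x(45x)^{2D+2k}\le(45x)^{4D}.\tag{19}$$

For $M\in\mathcal N$, condition (4) and the choice of $M^0$ give $a\|M-M^0\|_F\le\sqrt{R(M)}+\sqrt{R(M^0)}\le2\sqrt{R(M)}$. Group the points into shells $(x-1)\eta\le\|M-M^0\|_F<x\eta$. By (19),

$$\sum_{M\in\mathcal N}e^{-\rho'R(M)/10}\le\sum_{x\ge1}\Bigl[(45x)^4e^{-a^2(x-1)^2/40}\Bigr]^D\le e^{CD}.\tag{20}$$

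The last step uses $\sum_xy_x^D\le(\sum_xy_x)^D$ for $y_x\ge0$.

If $\tilde M=M$, then the empirical loss of $M$ is at most that of $M^0$. Lemma 1, independence and Markov's inequality give

$$P(\tilde M=M)\le\exp\{\rho'[6R(M^0)-R(M)]/5\}.$$

Together with (20), this yields $\mathbb Ee^{\rho'R(\tilde M)/10}\le e^{6\rho'R(M^0)/5+CD}$. Hence $R(\tilde M)\le12R(M^0)+10(CD+t)/\rho'$ with probability at least $1-e^{-t}$. Now apply (18). ∎
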